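# Inverse Theorems for Matrix-Gated Blended Score Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Blending the Tweedie and target-score identities with a matrix gate gives an unbiased signal for the score of a noised density. Duston and Bui-Thanh found the variance-optimal query-dependent gate. It has zero variance on Gaussians and performs well on Gaussian mixtures with misaligned covariances. We prove that approximate Gaussian mixtures are the only targets on which any gate can have small variance.

Let $\mathcal V_\star$ be the risk of the optimal gate, integrated over diffusion time. Let $\mathcal M$ be the least cost of splitting the target into nearly Gaussian components with arbitrary covariances. The cost is the entropy of the weights plus the average relative entropy of the components from their Gaussians. With universal constants,

$$
c\,\mathcal M\;\le\;\mathcal V_\star\;\le\;C\,D^{2/3}\mathcal M^{1/3}.
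$$

The first inequality is dimension-free and needs only finite variance and Fisher information. The second holds when the target score is $L$-Lipschitz, with $D=L\operatorname{Tr}\operatorname{Cov}(p_0)$. Both are attained up to constants.

Consequently, when $D=O(d)$, some gate has integrated risk $o(d)$ if and only if the target is within relative entropy $o(d)$ of a mixture of $e^{o(d)}$ Gaussians. We also show that a reference bank of size $d^2e^{O(1+\mathcal V_\star)}$ determines the log-evidence to within $O(1+\mathcal V_\star)$. The main tool is a resampling construction that turns a gate into a decomposition of the target.

---

| Notation | Meaning |
|---|---|
| $X_0\sim p_0$; $s_0$, $H_0$ | clean state in $\mathbb R^d$; $\nabla\log p_0$, $-\nabla^2\log p_0$ |
| $\alpha_t,\gamma_t,\tau$ | $e^{-t}$, $1-e^{-2t}$, and the signal-to-noise ratio $\alpha_t^2/\gamma_t$ |
| $\Theta_\tau$, $\rho_\tau$ | noisy observation and the posterior of $X_0$ given it |
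| $m_\tau,\Sigma_\tau,q_\tau,J_\tau$ | posterior mean, covariance, score, and Fisher matrix |
| $G$, $K_\tau$ | gate and scaled gate $G/\tau$ |
| $\mathcal V(G),\mathcal V_\star,\mathcal V_{\rm unif}$ | integrated risk of $G$, of the best gate, and of the best spatially uniform gate |
| $U,\nu_u,\varphi_u$ | label, law of $X_0$ given $U=u$, and the Gaussian assigned to $u$ |
| $\mathsf S,h,\mathsf I$ | Shannon entropy, differential entropy, mutual information |

Logarithms are natural, laws are identified with their densities, and all Gaussians are nondegenerate. The letters $c,C$ denote positive universal constants that may change between lines. All risks are population risks, computed under the exact posterior.

## 1 Introduction

### 1.1 Score estimation with a gate

A diffusion sampler needs the score $s_t$ of $Y_t=\alpha_tX_0+\sqrt{\gamma_t}\,\xi$, where $\xi$ is standard Gaussian. The Tweedie and target-score signals

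$$
b=\frac{\alpha_tX_0-Y_t}{\gamma_t},\qquad \frac{s_0(X_0)}{\alpha_t}
$$

both have conditional mean $s_t(Y_t)$. Their difference $\delta=s_0(X_0)/\alpha_t-b$ is therefore a control variate. A *gate* is a measurable matrix $G(y,t)$, and its risk is

$$
\mathcal R(G;y,t)=\mathbb E\big[\|b+G\delta-s_t(y)\|^2\mid Y_t=y\big].
$$

The Laplace–Fisher Gate Identity (LFGI) of Duston and Bui-Thanh [1] identifies the minimizer as

$$
G_\star(y,t)=\alpha_t^2\big(\alpha_t^2I_d+\gamma_t\,\mathbb E[H_0(X_0)\mid Y_t=y]\big)^{-1}.
$$

### 1.2 One exact case and one converse question

The identity says which gate is best, but not when the best gate is good. The minimal risk is zero for Gaussian targets. The experiments in [1] also show large gains on misaligned Gaussian mixtures, a funnel, and a Darcy-flow posterior. The finite-reference theory there measures the distance from the optimal risk and leaves the size of that risk open.

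The converse question is therefore: **on which targets can a gate remove almost all of the variance?** Since a new matrix may be chosen at every query, one might expect the class to extend far beyond mixtures of Gaussians. We show that it does not.

### 1.3 Why a single reference covariance is insufficient

For gates that ignore $y$, the least integrated risk is the deficit in the matrix logarithmic Sobolev inequality (Proposition 3.3). This deficit compares the whole target with one covariance matrix, and it can be much larger than $\mathcal V_\star$. For

$$
p_0=\tfrac12\mathcal N(0,I_d)+\tfrac12\mathcal N(z,2I_d),\qquad \|z\|\to\infty,
$$

it tends to $\log2+\frac d4\log\frac98$, while $\mathcal V_\star\le\log2+o(1)$. A stability theorem for the logarithmic Sobolev inequality thus misses the targets on which query-dependent gating pays off most.

The standard decomposition by stochastic localization does not help either. It uses a noisy observation of $X_0$ as the label. At constant signal-to-noise ratio, that label carries information of order $d$ even for a standard Gaussian.

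### 1.4 Main contribution

We construct a label whose information is paid for by the gate risk. At each step, the gate determines a linear combination of the clean state and a new noisy observation. We hold that combination fixed, resample the observation, and record only the resampled value. The resulting record $U$ satisfies

$$
\mathsf I(U;X_0)\le\mathcal V_\star+\varepsilon,\qquad
\mathbb E\,\mathrm{KL}(\nu_U\|\varphi_U)\le\mathcal V_\star+\varepsilon
$$

for any prescribed $\varepsilon>0$ (Theorem 4.2). The covariance of $\varphi_U$ is the squared scaled gate integrated along the record, so it can vary freely between components. This gives the inverse theorem $\mathcal M\le C\mathcal V_\star$ (Theorem 4.4).

Section 5 proves the converse with its sharp exponent, and hence a characterization of the smooth targets on which gating succeeds. Section 6 draws a consequence for density and evidence estimation.

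## 2 Related Work

The target-score identity and its blends appear in De Bortoli et al. [2]. Variance-optimal scalar and matrix schedules are studied in [3, 4]. The query-dependent optimum and its Fisher representation are due to [1]. These works optimize the blend for a given target. Here we infer the structure of the target from the risk.

The closest structural work is that of Eldan, Lehec, and Shenfeld [5]. Their formula for the Gaussian log-Sobolev deficit is, in our notation, the integrated risk of the gate $G=\alpha_t^2I_d$. They bound this deficit below by $W_2^3/(15\sqrt d)$, where $W_2$ is the Wasserstein distance to some mixture of identity-covariance Gaussians. They also propose seeking a dimension-free statement that controls the entropy of the mixture, and our definition of $\mathcal M$ follows that proposal. Dimension-free stability around a single Gaussian is known under a Poincaré inequality [6] and in an $L^2$ distance [7]. All of these results use one reference covariance and a deficit at least as large as $\mathcal V_{\rm unif}$. Our subject is the smaller functional $\mathcal V_\star$ and components with unrelated covariances.

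Low-information decompositions under other hypotheses were obtained by Eldan [8, 9] and Austin [10]. We use Eldan's stochastic localization [11] in its Gaussian-channel form [12]. Reading a covariance from a quadratic variation is familiar from martingale embeddings [13]. The resampling step rests on the Kac–Bernstein principle that independent linear forms signal Gaussianity. Lemma D.2 combines the quadratic-form bound of [14] with the decoupling idea of [15].

## 3 Theory: From Conditional Risk to a Cramér–Rao Gap

### 3.1 The posterior on the signal-to-noise clock

**Assumption 3.1.** The density $p_0$ has finite second moment and finite Fisher information, meaning $\sqrt{p_0}\in H^1(\mathbb R^d)$.

This assumption is in force throughout. Let $B$ be a Brownian motion independent of $X_0$ and of any label, and put $\Theta_\tau=\tau X_0+B_\tau$. For $\tau=\alpha_t^2/\gamma_t$, the pair $(X_0,\Theta_\tau)$ has the law of $(X_0,\alpha_tY_t/\gamma_t)$. The posterior, its score at $X_0$, and its Fisher matrix are

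$$
\rho_\tau(x)\propto p_0(x)e^{\Theta_\tau\cdot x-\tau\|x\|^2/2},\qquad
q_\tau=s_0(X_0)+B_\tau,\qquad
J_\tau=\mathbb E[q_\tau q_\tau^\top\mid\Theta_\tau].
$$

At $\tau=0$, the quantities $m_0,\Sigma_0,J_0$ are those of $p_0$.

### 3.2 Integrated gate risk

**Definition 3.2 (Integrated risk).** Set

$$
\mathcal V(G)=\int_0^\infty\mathbb E\,\mathcal R(G;Y_t,t)\,dt.
$$

Let $\mathcal V_\star$ be its infimum over all gates, and $\mathcal V_{\rm unif}$ its infimum over gates independent of $y$.

**Proposition 3.3 (Risk as a Cramér–Rao gap).** With $K_\tau=G/\tau$,

$$
\mathcal V(G)=\frac12\int_0^\infty\mathbb E\|X_0-m_\tau+K_\tau q_\tau\|^2\,d\tau. \tag{1}
$$

The minimizing gate is $G_\star=\tau J_\tau^{-1}$, and

$$
\mathcal V_\star=\frac12\int_0^\infty\mathbb E\operatorname{Tr}(\Sigma_\tau-J_\tau^{-1})\,d\tau
\;\le\;
\mathcal V_{\rm unif}=h(X_0)+\frac12\log\det\frac{J_0}{2\pi e}. \tag{2}
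$$

The proof is in Appendix B.

Under the regularity assumed in [1], $J_\tau=\mathbb E[H_0\mid\Theta_\tau]+\tau I_d$, so $G_\star$ is the LFGI gate. The last expression in (2) is the deficit in Dembo's matrix log-Sobolev inequality [5, Theorem 1]. By (2), $\mathcal V_\star$ is finite, invariant under dilations, and additive over product targets.

### 3.3 Mixture complexity

**Definition 3.4 (Decomposition and complexity).** A *decomposition* of $p_0$ consists of a label $U$, jointly distributed with $X_0$, and a measurable family of Gaussians $\varphi_u$. Labels take values in a countable set or a Euclidean space. Define

$$
\mathcal E(U)=\mathbb E\,\mathrm{KL}(\nu_U\|\varphi_U),\qquad
\mathcal M=\inf_{U\text{ countably valued}}\{\mathsf S(U)+\mathcal E(U)\}.
$$

The infimum also runs over the Gaussians, whose means and covariances are unrestricted. In particular, $\mathcal M$ is invariant under invertible affine maps.

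## 4 The Inverse Theorem

### 4.1 One gated resampling step

**Lemma 4.1 (Gated observation).** Let $X$ satisfy Assumption 3.1, with mean $m$, covariance $\Sigma$, and Fisher matrix $J$. For $\eta>0$, a symmetric matrix $K\succeq0$, and an independent standard Gaussian $\xi$, put

$$
W=\eta X+\sqrt\eta\,\xi,\qquad \Gamma=(I_d+\eta K)^{-1}K,\qquad S=X-\Gamma W.
$$

Then

$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(W\mid S)\,\|\,\mathcal N(\eta m,\eta I_d)\big)
\le\frac\eta2\operatorname{Tr}(\Sigma+KJK)-\log\det(I_d+\eta K).
$$

The proof is in Appendix C.1.

To first order in $\eta$, the right side is $\frac\eta2\operatorname{Tr}(\Sigma-2K+KJK)$. This is the risk that (1) accumulates in time $\eta$.

Now draw a fresh copy $\widetilde W$ of $W$ conditionally on $S$, and replace $X$ by $S+\Gamma\widetilde W$. The joint law of state and observation is unchanged. If the risk is small, the lemma has two consequences. The recorded value $\widetilde W$ says little about the original state, and the discarded value $W$ is nearly Gaussian given everything that is kept.

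### 4.2 The gate decomposition theorem

**Theorem 4.2 (Every gate yields a decomposition).** Let $G$ be a symmetric positive semidefinite gate with $\mathcal V(G)<\infty$, for instance $G_\star$. For every $\varepsilon>0$ there is a decomposition with

$$
\mathsf I(U;X_0)\le\mathcal V(G)+\varepsilon,\qquad
\mathcal E(U)\le\mathcal V(G)+\varepsilon.
$$

If $G$ is scalar, diagonal in a fixed basis, or independent of $y$, then the covariances of the $\varphi_u$ are respectively scalar, diagonal in that basis, or all equal.

The proof is in Appendix C.2.

### 4.3 From information to entropy

The label in Theorem 4.2 is continuous. It can be made discrete at the price of a constant factor, even when its cost is very small.

**Lemma 4.3 (Discretization).** Every decomposition $U$ can be replaced by a countably valued decomposition $V$, with Gaussians from the same family, such that

$$
\mathsf S(V)+\mathcal E(V)\le\min\Big\{C\big(\mathsf I(U;X_0)+\mathcal E(U)\big),\;5\,\mathsf I(U;X_0)+\mathcal E(U)+6\Big\}.
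$$

The proof is in Appendix C.3.

Applying Theorem 4.2 to $G_\star$, then Lemma 4.3, and letting $\varepsilon\downarrow0$ proves the main result.

**Theorem 4.4 (Inverse theorem for matrix gates).** Every target satisfying Assumption 3.1, in every dimension, obeys

$$
\boxed{\;\mathcal M\le C\,\mathcal V_\star\;}
\qquad\text{and}\qquad \mathcal M\le6\,\mathcal V_\star+6.
$$

Every gate therefore has integrated risk at least $c\mathcal M$. This includes Gauss–Newton gates, learned gates, and gates built from an independent bank. Since $\mathcal M$ is affine invariant, the same lower bound holds after any linear preconditioning.

## 5 The Converse and Its Sharp Exponent

### 5.1 Smooth targets

The risk depends on the derivative of $\log p_0$, whereas $\mathcal M$ does not. A converse therefore needs some regularity.

**Theorem 5.1 (Converse).** Suppose $p_0$ is positive and $C^2$, with $\|H_0(x)\|_{\rm op}\le L$ for all $x$. Put $D=L\operatorname{Tr}\Sigma_0$. Then $D\ge d$ and

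$$
\mathcal V_\star\le\min\big\{\tfrac34D,\;C\,D^{2/3}\mathcal M^{1/3}\big\}.
$$

The proof is in Appendix D.2.

No convexity, separation, or conditioning of the components is assumed. The difficulty is that a gate cannot see the label. Lemma D.1 shows that the query nevertheless predicts the gate of the hidden component.

### 5.2 Exact mixtures

The Hessian of a Gaussian mixture can be very large between its modes, so exact mixtures call for a separate bound.

**Proposition 5.2 (Misaligned Gaussian mixtures).** Let $p_0=\sum_uw_u\,\mathcal N(z_u,P_u^{-1})$ be a finite mixture whose weights have entropy $\mathsf S$. Put $D'=\max_u\|P_u\|_{\rm op}\cdot\sum_uw_u\operatorname{Tr}P_u^{-1}$. Then, whatever the means,

$$
\mathcal V_\star\le9\,\mathsf S+4\sqrt{D'\,\mathsf S}.
$$

The proof is in Appendix D.3.

### 5.3 Sharpness and separation

**Proposition 5.3 (Extremal examples).**

1. There are targets with $D\asymp d$ and $\mathcal M/d$ arbitrarily small for which $\mathcal V_\star\asymp D^{2/3}\mathcal M^{1/3}>0$.
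2. There are targets with $D\asymp d$ and $\mathcal M/d$ arbitrarily small for which $\mathcal V_\star\asymp\mathcal M>0$.
3. Let $p_0=\frac12\mathcal N(0,I_d)+\frac12\mathcal N(z,2I_d)$. If $z=0$, then $\mathcal V_\star\asymp\sqrt d$ as $d\to\infty$. If $d$ is fixed and $\|z\|\to\infty$, then
$$
\limsup\mathcal V_\star\le\log2,\qquad \mathcal V_{\rm unif}\to\log2+\tfrac d4\log\tfrac98.
$$

The proof is in Appendix E.1.

### 5.4 The targets on which gating succeeds

When $D=O(d)$, an integrated risk of order $d$ is always attainable. The next result says exactly when a gate can do better.

**Corollary 5.4 (Characterization).** Consider a sequence of targets as in Theorem 5.1, with $d\to\infty$ and $D=O(d)$. The following are equivalent.

1. Some sequence of gates has integrated risk $o(d)$.
2. $\mathcal M=o(d)$.
3. There are mixtures $\pi$ of $e^{o(d)}$ Gaussians with $\mathrm{KL}(p_0\|\pi)=o(d)$.

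The proof is in Appendix E.2.

## 6 Reference Complexity for Density and Evidence

The application in [1] turns a pilot bank into a normalized density and an evidence estimate. The link there from score risk to density error rests on an effective-sample-size hypothesis and an assumed probability-flow inequality. Theorem 4.4 gives a link that needs neither, for a different surrogate.

Write $\widetilde p_0=Zp_0$, and suppose the bank stores independent draws $X_1,\dots,X_N\sim p_0$ and the values $\widetilde p_0(X_i)$. Fix $A\ge7(1+\mathcal V_\star)$ and $0<\theta\le1/8$, and put $k=\lceil e^{A/\theta}\rceil$. Call a number $\ell$ and Gaussians $\varphi_1,\dots,\varphi_k$ *feasible* if

$$
\log\widetilde p_0(X_i)\le\ell+\max_{j\le k}\log\varphi_j(X_i) \tag{3}
$$

for at least $(1-3\theta)N$ indices. Take a feasible choice whose value $\widehat\ell$ is within $1$ of the infimum, and set $\widehat p=k^{-1}\sum_j\varphi_j$.

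**Corollary 6.1 (Bank size from gate risk).** Let $0<\zeta<1$ and $N\ge C\theta^{-2}\big(kd^2\log k+\log(1/\zeta)\big)$. With probability at least $1-\zeta$,

$$
|\widehat\ell-\log Z|\le\frac{5A}\theta,\qquad
p_0\Big\{x:\Big|\log\frac{p_0(x)}{\widehat p(x)}\Big|\le\frac{5A}\theta\Big\}\ge1-5\theta.
$$

The proof is in Appendix E.3.

## 7 Discussion

### 7.1 What is established

The LFGI risk is an explicit integral of posterior moments, while $\mathcal M$ is an optimization over all decompositions. The first controls the second with a universal constant. For smooth targets, the second controls the first with the best possible exponent.

### 7.2 When gating helps

By Theorem 4.2, each gate class can succeed only on a matching class of approximate mixtures.

| Gate with small integrated risk | Component covariances |
|---|---|
| uniform scalar | one common spherical covariance |
| query-dependent scalar | spherical, with varying scales |
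| uniform matrix | one common covariance |
| query-dependent matrix (LFGI) | arbitrary |

This agrees with the calibration experiments in [1]. There the uniform matrix gate keeps up with LFGI on a mixture with shared curvature and falls behind when the curvatures are misaligned.

### 7.3 Limitations

The theorems concern population risk. They do not bound the additional error caused by degenerate importance weights in a finite bank. Corollary 6.1 bounds the sample size only, and we do not claim that (3) can be optimized efficiently. Decomposition errors are additive in relative entropy, so they imply closeness in total variation only when $\mathcal V_\star$ is small.

### 7.4 Future directions

By Proposition 5.3, $\mathcal M$ and $D$ do not determine $\mathcal V_\star$ up to constants. A complexity that does so would have to account for fine oscillations of the score and for covariance differences that the query cannot yet resolve. It would also be useful to find efficient bank weights that attain the population risk on misaligned mixtures.

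---

## Appendix A. Cited results

In the appendices, $X$ denotes $X_0$ unless stated otherwise. Besides the chain rule, convexity, and data processing for relative entropy, we use the following facts.

**(A1) Integration by parts.** Under Assumption 3.1, a random vector $X$ with mean $m$ and score $q$ satisfies $\mathbb Eq=0$ and $\mathbb E[(X-m)q^\top]=-I_d$.

**(A2) De Bruijn's inequality.** Under Assumption 3.1, $h(X)$ is finite. If $X$ has Fisher matrix $J$, then for every matrix $F$,
$$
0\le h(X+F\xi)-h(X)\le\tfrac12\operatorname{Tr}(F^\top JF).
$$
This follows from de Bruijn's identity and the decrease of Fisher information under convolution [16].

**(A3) Estimation in Gaussian noise** [17, 18]. We have $\mathsf I(X;\Theta_T)=\frac12\int_0^T\mathbb E\operatorname{Tr}\Sigma_\tau\,d\tau$. If $m^\nu_\tau$ and $m^\mu_\tau$ are the posterior means computed from priors $\nu$ and $\mu$ with finite second moments, then
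$$
\int_0^\infty\mathbb E_{X\sim\nu}\|m^\nu_\tau-m^\mu_\tau\|^2\,d\tau\le2\,\mathrm{KL}(\nu\|\mu).
$$

**(A4) Strong functional representation** [19, Theorem 1]. Let $(X,U)$ take values in Polish spaces, with finite mutual information $\mathsf I$. The pair can be realized with $U=g(X,R)$, where $R$ is independent of $X$ and $\mathsf S(U\mid R)\le\mathsf I+\log_2(\mathsf I+1)+4$ in bits. In nats, this implies $\mathsf S(U\mid R)\le3\,\mathsf I+3$.

**(A5) Concentration** [20]. Under a $\lambda$-strongly log-concave law, every $1$-Lipschitz function $f$ satisfies $\mathbb Ee^{a(f-\mathbb Ef)}\le e^{a^2/(2\lambda)}$ for all real $a$.

**(A6) VC bounds** [21, 22]. For a fixed function $f$ and $g$ ranging over a vector space of dimension $v$, the sets $\{f\le g\}$ have VC dimension $O(v)$. Their $k$-fold unions have VC dimension $O(kv\log2k)$. For a class of VC dimension $v'$, a sample of size $C\theta^{-2}(v'+\log(1/\zeta))$ estimates all probabilities to within $\theta$, with probability at least $1-\zeta$.

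## Appendix B. Proof of Proposition 3.3

We have $b-s_t=(\alpha_t/\gamma_t)(X-m_\tau)$ and $\delta=q_\tau/\alpha_t$. Hence

$$
b+G\delta-s_t=\frac{\alpha_t}{\gamma_t}(X-m_\tau+K_\tau q_\tau).
$$

Since $|d\tau/dt|=2\alpha_t^2/\gamma_t^2$, this gives (1).

Every posterior satisfies Assumption 3.1, so (A1) gives

$$
\mathbb E\big[\|X-m_\tau+Kq_\tau\|^2\mid\Theta_\tau\big]=\operatorname{Tr}(\Sigma_\tau-2K+KJ_\tau K^\top). \tag{4}
$$

It also gives the Cramér–Rao inequality $J_\tau\succeq\Sigma_\tau^{-1}\succ0$. The minimizer of (4) is $K=J_\tau^{-1}$, which proves the formula for $\mathcal V_\star$.

Since $\mathbb EJ_\tau=J_0+\tau I_d$, the best deterministic $K$ is $(J_0+\tau I_d)^{-1}$. By (A3), its contribution to (1) from $[0,T]$ is

$$
h(X+T^{-1/2}\xi)-\frac d2\log\frac{2\pi e}T-\frac12\log\det(J_0+TI_d)+\frac12\log\det J_0.
$$

Let $T\to\infty$ and use (A2). ∎

## Appendix C. Proof of the inverse theorem

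### C.1 Proof of Lemma 4.1

The map $(X,W)\mapsto(S,W)$ has unit Jacobian, so

$$
h(S,W)=h(X)+\tfrac d2\log(2\pi e\eta).
$$

Also $S=(I_d+\eta K)^{-1}(X-\sqrt\eta K\xi)$. By (A2),

$$
h(S)\le h(X)+\tfrac\eta2\operatorname{Tr}(KJK)-\log\det(I_d+\eta K).
$$

Finally, $\mathbb E\|W-\eta m\|^2=\eta^2\operatorname{Tr}\Sigma+\eta d$. The expected divergence in the lemma therefore equals

$$
\tfrac d2\log(2\pi e\eta)+\tfrac\eta2\operatorname{Tr}\Sigma-h(S,W)+h(S).
$$

Substituting the first two displays gives the bound. ∎

### C.2 Proof of Theorem 4.2

**Construction.** Fix a grid $0=\tau_0<\dots<\tau_n=T$ with steps $\eta_k=\tau_{k+1}-\tau_k$, and start from $X^{(0)}=X$.

Suppose $X^{(k)}$ and $\widetilde W_0,\dots,\widetilde W_{k-1}$ have been built. Let $\mathcal F_k$ be the $\sigma$-field generated by these $\widetilde W_j$, and put $\Theta^{(k)}=\sum_{j<k}\widetilde W_j$. Let $\mu_k$ be the posterior mean at the query $(\Theta^{(k)},\tau_k)$. Let $\Gamma_k=(I_d+\eta_kK)^{-1}K$, where $K$ is the scaled gate at that query. For $k=0$, use $K=0$. With fresh randomness, perform three steps.

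1. Draw $W_k=\eta_kX^{(k)}+\sqrt{\eta_k}\,\xi_k$ and set $S_k=X^{(k)}-\Gamma_kW_k$.
2. Draw $\widetilde W_k$ from $\mathrm{Law}(W_k\mid S_k,\mathcal F_k)$.
3. Set $X^{(k+1)}=S_k+\Gamma_k\widetilde W_k$.

The label is $U=(\widetilde W_0,\dots,\widetilde W_{n-1})$. The construction has two properties.

*(P1)* Given $\mathcal F_k$, the pairs $(X^{(k+1)},\widetilde W_k)$ and $(X^{(k)},W_k)$ have the same law. By induction, $(X^{(k)},\widetilde W_0,\dots,\widetilde W_{k-1})$ has the law of $X$ together with the first $k$ grid increments of $\Theta$. In particular, the law of $X^{(k)}$ given $\mathcal F_k$ is the posterior at $(\Theta^{(k)},\tau_k)$.

*(P2)* The variable $\widetilde W_k$, and everything built after it, is a function of $(S_k,\mathcal F_k)$ and fresh randomness. Given $(S_k,\mathcal F_k)$, these variables are therefore independent of $(X,W_k)$.

Define

$$
\kappa_k=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(W_k\mid S_k,\mathcal F_k)\,\|\,\mathcal N(\eta_k\mu_k,\eta_kI_d)\big).
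$$

**Information in the label.** By the chain rule and (P2),

$$
\mathsf I(U;X)=\sum_k\mathsf I(\widetilde W_k;X\mid\mathcal F_k)
\le\sum_k\mathsf I(\widetilde W_k;S_k\mid\mathcal F_k)\le\sum_k\kappa_k. \tag{5}
$$

The last step holds because a mutual information is at most the expected divergence of the conditional law from any reference law. Here the reference is $\mathcal F_k$-measurable.

**Gaussianity of the components.** Given $U$, compare the law of $(X^{(n)},W_{n-1},\dots,W_0)$ with the product Gaussian

$$
\Phi_U=\mathcal N(\Theta^{(n)}/T,I_d/T)\otimes\bigotimes_{k}\mathcal N(\eta_k\mu_k,\eta_kI_d).
$$

Apply the chain rule in the order listed. By (P1) and (A2), the first coordinate contributes

$$
\tfrac d2\log(2\pi e/T)-h(X\mid\Theta_T)=h(X+T^{-1/2}\xi)-h(X)\le\frac{\operatorname{Tr}J_0}{2T}.
$$

For the other coordinates, note that

$$
X^{(j)}=X^{(j+1)}+\Gamma_j(W_j-\widetilde W_j). \tag{6}
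$$

Thus $(U,X^{(n)},W_{n-1},\dots,W_{k+1})$ determines $X^{(k+1)}$, and hence $S_k$. By (P2), the law of $W_k$ given this tuple is $\mathrm{Law}(W_k\mid S_k,\mathcal F_k)$. So $W_k$ contributes exactly $\kappa_k$.

Summing (6) gives

$$
X=X^{(n)}+\sum_k\Gamma_k(W_k-\widetilde W_k).
$$

Given $U$, this is an affine function of $(X^{(n)},W_{n-1},\dots,W_0)$. Let $\varphi_U$ be the image of $\Phi_U$ under it. This is a Gaussian with covariance

$$
T^{-1}I_d+\sum_k\eta_k\Gamma_k^2,
$$

which has the structure claimed for each gate class. Data processing gives

$$
\mathcal E(U)\le\frac{\operatorname{Tr}J_0}{2T}+\sum_k\kappa_k. \tag{7}
$$

**Choice of grid.** Fix $T_0\ge\operatorname{Tr}J_0/\varepsilon$. Put $\eta=T_0/(n-1)$ and $\tau_k=\sigma+(k-1)\eta$ for $k\ge1$, with an offset $\sigma\in(0,\eta]$. Then $T\ge T_0$. By Lemma 4.1 and (P1), we have $\kappa_0\le\frac\eta2\operatorname{Tr}\Sigma_0$ and $\kappa_k\le\eta f_\eta(\tau_k)$ for $k\ge1$, where

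$$
f_\eta(\tau)=\tfrac12\mathbb E\|r_\tau\|^2+\mathbb E\big[\operatorname{Tr}K_\tau-\eta^{-1}\log\det(I_d+\eta K_\tau)\big]
$$

and $r_\tau=X-m_\tau+K_\tau q_\tau$. Averaging over $\sigma$ shows that some offset satisfies

$$
\sum_{k\ge1}\kappa_k\le\int_0^{T_0}f_\eta(\tau)\,d\tau.
$$

The bracket in $f_\eta$ lies in $[0,\operatorname{Tr}K_\tau]$ and tends to zero as $\eta\to0$. By (A1),

$$
\mathbb E\operatorname{Tr}K_\tau=\mathbb E\operatorname{Tr}\Sigma_\tau-\mathbb E[(X-m_\tau)\cdot r_\tau]
\le\tfrac32\operatorname{Tr}\Sigma_0+\tfrac12\mathbb E\|r_\tau\|^2,
$$

which is integrable on $[0,T_0]$. Dominated convergence and (1) give $\sum_k\kappa_k\le\mathcal V(G)+\varepsilon/2$ for large $n$. The theorem follows from (5) and (7). ∎

### C.3 Proof of Lemma 4.3

We may assume that $a:=\mathsf I(U;X)+\mathcal E(U)$ is finite. We use the identity

$$
\mathcal E(U)=\mathbb E\log\frac{p_0(X)}{\varphi_U(X)}+\mathsf I(U;X). \tag{8}
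$$

**Step 1: the additive bound.** Realize $U=g(X,R)$ as in (A4). For almost every value of $R$, this is a discrete label for $X\sim p_0$, and its information equals its entropy. By (8), its cost $\mathsf S+\mathcal E$, averaged over $R$, is

$$
2\,\mathsf S(U\mid R)+\mathcal E(U)-\mathsf I(U;X)\le5\,\mathsf I(U;X)+\mathcal E(U)+6.
$$

Some value of $R$ does at least this well. This step uses nothing about $p_0$ beyond its having a density. It also gives the bound $Ca$ unless $a$ is below a small universal constant, which we now assume.

**Step 2: merging the typical labels.** Put $\ell(u)=\mathrm{KL}(\nu_u\|p_0)+\mathrm{KL}(\nu_u\|\varphi_u)$, so that $\mathbb E\ell(U)=a$. Choose $u_0$ with $\ell(u_0)\le a$, and write $\varphi=\varphi_{u_0}$. Squared Hellinger distance is at most relative entropy, so the triangle inequality gives

$$
\|\sqrt{\varphi_u}-\sqrt\varphi\|_2^2\le4(\ell(u)+a).
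$$

In affine coordinates where $\varphi=\mathcal N(0,I_d)$ and $\varphi_u=\mathcal N(z,\operatorname{diag}(1+v_j))$,

$$
-\log\int\sqrt{\varphi_u\varphi}=\sum_j\Big[\frac{z_j^2}{4(2+v_j)}+\frac12\log\frac{1+v_j/2}{\sqrt{1+v_j}}\Big].
$$

If $\ell(u)\le c_0$ for a small universal $c_0$, this forces $|v_j|\le1/2$ and $\sum_j(z_j^2+v_j^2)\le C(\ell(u)+a)$. Then

$$
\log\int\frac{\varphi_u^2}{\varphi}=\sum_j\Big[\frac{z_j^2}{1-v_j}-\frac12\log(1-v_j^2)\Big]\le C(\ell(u)+a).
$$

The Gibbs variational inequality now gives

$$
\mathrm{KL}(\nu_u\|\varphi)\le2\,\mathrm{KL}(\nu_u\|\varphi_u)+\log\int\frac{\varphi_u^2}\varphi\le C(\ell(u)+a).
$$

Merge all labels with $\ell(u)\le c_0$ into $u_0$, and call the new label $U$ again. By data processing, convexity, and Markov's inequality,

$$
\mathsf I(U;X)\le a,\qquad\mathcal E(U)\le Ca,\qquad\theta:=\mathbb P(U\ne u_0)\le a/c_0\le\tfrac14.
$$

If $\theta=0$, we are done.

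**Step 3: isolating the remaining labels.** Let $\omega(x)=\mathbb P(U\ne u_0\mid X=x)$ and $E=\mathbf 1\{\omega(X)>1/2\}$. Then $\beta:=\mathbb P(E=1)\le2\theta$. On $\{E=1\}$, the divergence of a Bernoulli$(\omega)$ law from a Bernoulli$(\theta)$ law is at least $\frac12\log\frac1\theta-\log2$. Data processing gives

$$
\beta\big(\tfrac12\log\tfrac1\theta-\log2\big)\le\mathsf I(U;X)\le a.
$$

Since $\beta\log(\theta/\beta)\le\theta$, it follows that

$$
\mathsf S(E)\le\beta\log\tfrac1\beta+\beta\le\beta\log\tfrac1\theta+\theta+\beta\le Ca.
$$

Because $E$ is a function of $X$, we have $\mathsf I(U;X\mid E)\le a$. By (8), the refined label $(U,E)$, with Gaussians $\varphi_U$, has error at most $\mathcal E(U)+\mathsf S(E)\le Ca$. Apply Step 1 to the law of $X$ given $E=1$. It yields a discrete decomposition of that law whose cost, multiplied by $\beta$, is at most $Ca+6\beta\le Ca$.

**Step 4: the main component.** Let $\mu=\mathrm{Law}(X\mid E=0)$ and $\nu=\mathrm{Law}(X\mid E=0,U=u_0)$. The second conditioning event has probability at least $1/4$, so Step 3 gives $\mathrm{KL}(\nu\|\varphi)\le Ca$. Both densities are positive on the same set $F$. There,

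$$
f:=\frac\mu\nu=\frac{\mathbb P(U=u_0\mid E=0)}{1-\omega}
\qquad\text{satisfies}\qquad
1-2\theta\le f\le\frac1{1-\omega}\le2.
$$

Write

$$
\mathrm{KL}(\mu\|\varphi)=\mathbb E_\mu\log f+\int_Ff\Big(\nu\log\frac\nu\varphi-\nu+\varphi\Big)+\Big(1-\int_Ff\varphi\Big).
$$

The first term is at most $2\,\mathbb E_\mu\omega\le4\theta$. The second has a nonnegative integrand and is at most $2\,\mathrm{KL}(\nu\|\varphi)$. Since $\varphi(F)\ge e^{-\mathrm{KL}(\nu\|\varphi)}$, the third is at most $2\theta+\mathrm{KL}(\nu\|\varphi)$. Hence $\mathrm{KL}(\mu\|\varphi)\le Ca$.

Define $V$ by using one label, with Gaussian $\varphi$, on $\{E=0\}$, and the labels of Step 3 on $\{E=1\}$. Its cost is $\mathsf S(E)$ plus the two weighted conditional costs, which is at most $Ca$. ∎

## Appendix D. Proofs for the converse

### D.1 Predicting the hidden gate

Fix a discrete decomposition with weights $w_u$ and $\mathsf S(U)+\mathcal E(U)\le M$. Take $\varphi_u=\mathcal N(z_u,P_u^{-1})$ to have the mean and covariance of $\nu_u$, which can only reduce the error. Define

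$$
\begin{aligned}
s_u(x)&=-P_u(x-z_u),& K_{u,\tau}&=(P_u+\tau I_d)^{-1},\\
m_{u,\tau}&=K_{u,\tau}(P_uz_u+\Theta_\tau),\qquad& \overline K_\tau&=\mathbb E[K_{U,\tau}\mid\Theta_\tau],
\end{aligned}
$$

and $e(\tau)=\mathbb E\|m_\tau-m_{U,\tau}\|^2$. Direct substitution gives the Gaussian cancellation of [1]:

$$
X-m_{u,\tau}+K_{u,\tau}\big(s_u(X)+B_\tau\big)=0. \tag{9}
$$

**Lemma D.1.** We have $\int_0^\infty e(\tau)\,d\tau\le4M$ and

$$
\mathbb E\|K_{U,\tau}-\overline K_\tau\|_F^2\le\frac4\tau\,e(\tau/2).
$$

*Proof.* Compare both $m_\tau$ and $m_{U,\tau}$ with $\mathbb E[X\mid\Theta_\tau,U]$. Applying (A3) to the pairs $(\nu_u,p_0)$ and $(\nu_u,\varphi_u)$ gives $\int e\le4\,\mathsf I(U;X)+4\,\mathcal E(U)\le4M$.

The bridge increment $\Delta=\Theta_{\tau/2}-\frac12\Theta_\tau$ has law $\mathcal N(0,\frac\tau4I_d)$ and is independent of $(U,\Theta_\tau)$. Hence

$$
\mathbb E[(m_{U,\tau/2}-m_{\tau/2})\Delta^\top\mid U,\Theta_\tau]=\frac\tau4\big(K_{U,\tau/2}-F(\Theta_\tau)\big)
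$$

for a matrix $F$ depending only on $\Theta_\tau$. Bessel's inequality for the coordinates of $\Delta$ gives

$$
\mathbb E\|K_{U,\tau/2}-F(\Theta_\tau)\|_F^2\le\frac4\tau\,e(\tau/2).
$$

For any labels $u,v$, the resolvent identity gives

$$
K_{u,\tau}-K_{v,\tau}=\big(I_d-\tfrac\tau2K_{u,\tau}\big)(K_{u,\tau/2}-K_{v,\tau/2})\big(I_d-\tfrac\tau2K_{v,\tau}\big),
$$

and the outer factors are contractions. A variance is half the mean squared distance between independent copies. So, given $\Theta_\tau$, the variance of $K_{U,\tau}$ is at most that of $K_{U,\tau/2}$, which proves the claim. ∎

Call a vector $\chi$ *$v$-sub-Gaussian given $\Theta$* if $\mathbb E[e^{a\cdot\chi}\mid\Theta]\le e^{v\|a\|^2/2}$ for all $a\in\mathbb R^d$.

**Lemma D.2.** Let $\chi$ be $v$-sub-Gaussian given $\Theta$, and let the matrices $F_u=F(u,\Theta)$ satisfy $\|F_u\|_{\rm op}^2\le\Lambda$. Then

$$
\mathbb E\|F_U\chi\|^2\le2v\,\mathbb E\|F_U\|_F^2+4v\Lambda\,\mathsf S(U).
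$$

*Proof.* Put $\lambda=1/(4v\Lambda)$. For fixed $u$ and an independent standard Gaussian $g$,

$$
\mathbb E\big[e^{\lambda\|F_u\chi\|^2}\mid\Theta\big]
=\mathbb E\big[e^{\sqrt{2\lambda}\,g\cdot F_u\chi}\mid\Theta\big]
\le\det(I_d-2\lambda vF_uF_u^\top)^{-1/2}\le e^{2\lambda v\|F_u\|_F^2}.
$$

Let $\psi_u=\lambda\|F_u\chi\|^2-2\lambda v\|F_u\|_F^2$. By Jensen's inequality,

$$
\mathbb E[\psi_U+\log w_U]\le\log\sum_uw_u\,\mathbb Ee^{\psi_u}\le0.
$$

Rearranging gives the claim. ∎

### D.2 Proof of Theorem 5.1

After a dilation we may take $L=1$, so that $D=\operatorname{Tr}\Sigma_0$.

**Preliminary bounds.** The Hessian bound gives

$$
\rho_\tau(x+a)\ge\rho_\tau(x)\exp\big(a\cdot\nabla\log\rho_\tau(x)-\tfrac{1+\tau}2\|a\|^2\big).
$$

Integrating in $x$ yields the known fact that $q_\tau$ is $(1+\tau)$-sub-Gaussian given $\Theta_\tau$. At $\tau=0$ this gives $J_0\preceq I_d$. Hence $\Sigma_0\succeq I_d$ and $D\ge d$.

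Put $R(\tau)=\mathbb E\operatorname{Tr}(\Sigma_\tau-J_\tau^{-1})$, so that $2\mathcal V_\star=\int_0^\infty R$. Taking $K=0$ in (4) gives $R\le D$. By (A1),

$$
\mathbb E[s_0(X)\mid\Theta_\tau]=\tau m_\tau-\Theta_\tau. \tag{10}
$$

Taking $K=I_d/\tau$ therefore gives

$$
R(\tau)\le\tau^{-2}\,\mathbb E\big\|s_0(X)-\mathbb E[s_0(X)\mid\Theta_\tau]\big\|^2
\le\tau^{-2}\,\mathbb E\|s_0(X)-s_0(\Theta_\tau/\tau)\|^2\le d/\tau^3.
$$

Splitting the integral at $\tau=1$ shows that $\mathcal V_\star\le\frac34D$.

Now take any $M>\mathcal M$ and a decomposition as in D.1. It suffices to prove $\mathcal V_\star\le CDa$, where $a=(M/D)^{1/3}$. By the bound just proved, we may assume $a\le1/2$. By Lemma D.1, some $T\in[1/a,2/a]$ has $e(T)\le4Ma$, and so

$$
T^2e(T)\le16Da^2. \tag{11}
$$

The intervals $[0,a]$ and $[T,\infty)$ each contribute at most $Da$ to $\int R$. On $[a,T]$ we use the scaled gate $\overline K_\tau$. By (9), its residual is

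$$
X-m_\tau+\overline K_\tau q_\tau
=(m_{U,\tau}-m_\tau)+(\overline K_\tau-K_{U,\tau})q_\tau+K_{U,\tau}\big(s_0(X)-s_U(X)\big).
$$

We bound the integrated mean square of each term by $CDa$.

**First term.** By Lemma D.1, it contributes at most $4M=4Da^3$.

**Second term.** Both matrices lie between $0$ and $I_d/\tau$. Lemma D.2 with $v=1+\tau$ and $\Lambda=\tau^{-2}$, together with Lemma D.1, bounds the contribution by

$$
\int_a^T\Big[\frac{8(1+\tau)}\tau e(\tau/2)+\frac{4(1+\tau)}{\tau^2}M\Big]d\tau\le\frac{CM}a=CDa^2.
$$

**Third term.** Let $\chi=s_0(X)-\mathbb E[s_0(X)\mid\Theta_T]$. Using (10) and $s_U(m_{U,T})=Tm_{U,T}-\Theta_T$, we obtain

$$
s_0(X)-s_U(X)=\chi+T(m_T-m_{U,T})+P_U(X-m_{U,T}). \tag{12}
$$

Note that $\int_a^TK_{U,\tau}^2\,d\tau\preceq K_{U,a}$, and that $K_{U,a}$ is bounded by both $P_U^{-1}$ and $I_d/a$. Also $\mathbb E\operatorname{Tr}P_U^{-1}\le D$ by the law of total variance.

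Since $T\ge2$, the posterior $\rho_T$ is $(T/2)$-strongly log-concave. By (A5), $\chi$ is $2a$-sub-Gaussian given $\Theta_T$. Lemma D.2 with $F_u=K_{u,a}^{1/2}$ bounds the contribution of $\chi$ by $4aD+8M$.

By (11), the second piece of (12) contributes at most $T^2e(T)/a\le16Da$.

For the last piece, compute

$$
\int_0^TP_U^2K_{U,\tau}^2\,d\tau=Q_U:=(P_U^{-1}+T^{-1}I_d)^{-1}.
$$

By (9) and moment matching, $X-m_{U,T}$ has second moment $K_{U,T}\preceq I_d/T$ given $U$. This piece therefore contributes at most $a\,\mathbb E\operatorname{Tr}Q_U$. Next, the vector

$$
Tm_{U,T}-\Theta_T=-Q_U(\Theta_T/T-z_U)
$$

has second moment $Q_U$ given $U$. By (10) and (11),

$$
\mathbb E\operatorname{Tr}Q_U\le2\,\mathbb E\|s_0(X)\|^2+2T^2e(T)\le2d+32Da^2\le10D.
$$

Adding the contributions gives $\mathcal V_\star\le CDa=CD^{2/3}M^{1/3}$. Let $M\downarrow\mathcal M$. ∎

### D.3 Proof of Proposition 5.2

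Scale so that $\max_u\|P_u\|_{\rm op}=1$, and let $U$ be the mixture label. Now $m_{U,\tau}=\mathbb E[X\mid\Theta_\tau,U]$, so (A3) gives $\int e\le2\,\mathsf S$.

Put $q'=s_U(X)+B_\tau$. Then $\mathbb E[q'\mid X,\Theta_\tau]=q_\tau$, and $q'\sim\mathcal N(0,P_U+\tau I_d)$ given $(U,\Theta_\tau)$. Jensen's inequality and (9) show that, for any symmetric $K=K(\Theta_\tau)$,

$$
R(\tau)\le e(\tau)+\mathbb E\operatorname{Tr}\big[(K-K_{U,\tau})(P_U+\tau I_d)(K-K_{U,\tau})\big]. \tag{13}
$$

Take $K=0$ for $\tau\le a$ and $K=\overline K_\tau$ afterwards. With the second part of Lemma D.1,

$$
2\mathcal V_\star\le2\,\mathsf S+aD'+16(1+1/a)\,\mathsf S.
$$

Optimizing over $a>0$ gives the result. ∎

## Appendix E. Proofs for the examples and corollaries

### E.1 Proof of Proposition 5.3

**Part 1.** For a large integer $\omega$, consider the density on $\mathbb R$ given by

$$
p^\omega(x)\propto\exp\big(-x^2/2+\omega^{-1}\cos\omega x\big).
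$$

Its ratio to the standard Gaussian is uniformly $1+O(1/\omega)$, so its relative entropy from that Gaussian is $O(\omega^{-2})$. Its Hessian is bounded by $1+\omega$.

At a fixed query, the posterior score is $\Theta_\tau-(1+\tau)x-\sin\omega x$. By the Riemann–Lebesgue lemma, $\Sigma_\tau\to(1+\tau)^{-1}$ and $J_\tau\to\frac32+\tau$ as $\omega\to\infty$. Fatou's lemma gives $\liminf\mathcal V_\star\ge\frac12\log\frac32$.

Take the product of $n$ copies of $p^\omega$ and $n\omega$ copies of $\mathcal N(0,1/\omega)$. Then

$$
D\asymp d\asymp n\omega,\qquad \mathcal M\le Cn/\omega^2,\qquad \mathcal V_\star\ge cn\ge cD^{2/3}\mathcal M^{1/3}.
$$

**Part 2.** Fix one large $\omega$ and take $n$ copies of $p^\omega$. Then $\mathcal V_\star\asymp n\asymp D$, so Theorems 4.4 and 5.1 give $\mathcal M\asymp n$. Now append any number of standard Gaussian coordinates. This leaves $\mathcal V_\star$ unchanged. It also leaves $\mathcal M$ unchanged, because decompositions can be extended to the new coordinates or marginalized back at no extra cost.

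**Part 3.** For $z=0$, the upper bound is Proposition 5.2. For the lower bound, use $q'$ from D.3 to write

$$
J_\tau=\mathbb E[P_U\mid\Theta_\tau]+\tau I_d-O_\tau,\qquad O_\tau\succeq0,\qquad
\mathbb E\operatorname{Tr}O_\tau=\mathbb E\|s_U(X)-s_0(X)\|^2.
$$

The last quantity tends to zero as $d\to\infty$. Indeed, $s_0(X)=\mathbb E[s_U(X)\mid X]$, and thresholding $\|X\|^2$ at $3d/2$ identifies $U$ with exponentially small error.

The two conditional laws of $\Theta_\tau$ have relative entropy $O(d\tau^2)$. So, for $\tau\le c/\sqrt d$ and large $d$, there is an event of probability at least $1/2$ on which both posterior weights exceed $1/4$ and $\operatorname{Tr}O_\tau\le1/4$. Since $\Sigma_\tau\succeq\overline K_\tau$, strict convexity of $x\mapsto1/x$ gives $\operatorname{Tr}(\Sigma_\tau-J_\tau^{-1})\ge cd-2$ on this event. Integrating over $\tau$ gives $\mathcal V_\star\ge c\sqrt d$.

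For $\|z\|\to\infty$, use (13) with $K=\overline K_\tau$. Its last term is at most $Cd(1+\tau)^{-3}$ and tends to zero for each $\tau>0$. Hence $\limsup\mathcal V_\star\le\log2$. Finally,

$$
h(X)\to\log2+\tfrac d2\log(2\pi e)+\tfrac d4\log2,\qquad J_0\to\tfrac34I_d,
$$

and (2) gives the limit of $\mathcal V_{\rm unif}$. ∎

### E.2 Proof of Corollary 5.4

Statements 1 and 2 are equivalent by Theorems 4.4 and 5.1.

Suppose $\pi$ is a mixture of $k$ Gaussians. Label $X\sim p_0$ using the component responsibilities of $\pi$. The chain rule gives $\mathcal E(U)\le\mathrm{KL}(p_0\|\pi)$. Hence $\mathcal M\le\log k+\mathrm{KL}(p_0\|\pi)$, and 3 implies 2.

Conversely, scale so that $L=1$, and take a decomposition of cost at most $M$, with $0<M=o(d)$. At most $e^{\sqrt{Md}}$ labels have weight at least $e^{-\sqrt{Md}}$. By Markov's inequality, the others have total mass $\theta\le\sqrt{M/d}$. If $\theta>0$, merge them into one component $\nu$.

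Integrating the first inequality of D.2 over $a$, at $\tau=0$, gives $p_0\le(2\pi)^{-d/2}$. Thus $\nu\le(2\pi)^{-d/2}/\theta$. Also $\mathbb E_\nu\|X-m_0\|^2\le D/\theta$. It follows that

$$
\theta\,\mathrm{KL}\Big(\nu\,\Big\|\,\mathcal N\big(m_0,\tfrac D{d\theta}I_d\big)\Big)
\le\theta\Big[\frac d2\log\frac{eD}{d\theta}+\log\frac1\theta\Big]=o(d).
$$

Joint convexity of relative entropy now gives statement 3. ∎

### E.3 Proof of Corollary 6.1

By Theorem 4.4, there is a discrete decomposition of cost at most $A$. At most $k$ labels have weight at least $e^{-A/\theta}$, and by Markov's inequality they carry mass at least $1-\theta$. Since $\log^+x\le x$,

$$
\mathbb E\log^+\frac{p_0(X)}{\varphi_U(X)}
\le\mathbb E\log^+\frac{p_0(X)}{\nu_U(X)}+\mathcal E(U)+\mathbb E\log^+\frac{\varphi_U(X)}{\nu_U(X)}
\le A+2\le3A.
$$

With the Gaussians of those labels and $\ell=\log Z+3A/\theta$, inequality (3) therefore holds on a set of $p_0$-mass at least $1-2\theta$.

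The sets defined by (3) are $k$-fold unions of sets $\{\log\widetilde p_0\le g\}$ with $g$ quadratic. By (A6), with probability at least $1-\zeta$, all their empirical frequencies are accurate to within $\theta$. On this event the choice above is feasible.

Every feasible choice then defines a set of mass at least $1-4\theta\ge1/2$ on which $\widetilde p_0\le e^{\ell}\sum_j\varphi_j$. Integrating over that set gives $Z/2\le ke^\ell$. Hence

$$
-\log(2k)\le\widehat\ell-\log Z\le3A/\theta+1.
$$

On the selected set,

$$
\log(p_0/\widehat p)\le\log k+3A/\theta+1\le5A/\theta.
$$

Finally, Markov's inequality gives $p_0\{\widehat p/p_0>1/\theta\}\le\theta$. Both claims follow. ∎
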